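# Near-Optimal One-Round Query Processing on Every Symmetric Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the load needed to compute a full Conjunctive Query without self-joins on an arbitrary network whose links have the same bandwidth in both directions. The relations may have any cardinalities and may be spread over the nodes in any known amounts. For every query, network and placement, we define a quantity $L^*$ through maximum flows. We give a one-round algorithm whose load on skew-free inputs is $L^*$ up to polylogarithmic factors. Over a domain at least twice as large as the relations, we prove a matching lower bound for all algorithms in which each message depends on a single relation. The characterization extends to worst-case skewed inputs when heavy-hitter statistics are given. For dense inputs with each relation stored at one node, the lower bound holds for unrestricted protocols with any number of rounds. We also show that the natural cut bound can be polynomially too small on a tree of depth two, and that on directed networks the optimal load is quasi-NP-hard to approximate within any polylogarithmic factor.

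## 1 Introduction

The massively parallel computation (MPC) model [3] measures a join algorithm by the largest amount of data that a machine receives. In this model, one-round query processing is well understood: the HyperCube algorithm [1] is optimal, and fractional edge packings determine its load [3, 17].

In a real cluster, machines sit behind links of different speeds, racks share uplinks, and the input starts out unevenly distributed. The topology-aware model of Blanas, Koutris and Sidiropoulos [5] captures this by charging for the most congested link of a given network. Its goal is an algorithm that is optimal for the network and data placement at hand.

This goal has been reached only when both the network and the task are restricted. On symmetric trees, there are optimal or near-optimal algorithms for set intersection, the cartesian product and the binary join [14, 15]. Hu, Koutris and Blanas [15] list general graphs, asymmetric links and more complex queries as open directions. Frisk and Koutris [11] treat arbitrary full Conjunctive Queries, but on a star and with equal cardinalities. For unequal cardinalities they solve four query types.

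In this work, we determine the one-round load, up to polylogarithmic factors, for all full self-join-free queries, all symmetric networks, all cardinalities and all placements. Except for dense inputs, our lower bounds concern *separable* algorithms, in which each message depends on one relation. The one-round lower bounds of [3, 11] make the same assumption by storing each relation at a separate location.

**Our Contributions.** Let $N$ be the number of nodes, $p$ the number of machines and $n$ the domain size. The notation $\tilde O,\tilde\Omega$ hides powers of $\log N$ whose exponents depend only on the query.

- We define a quantity $L^*$ and give a separable one-round algorithm with load $\tilde O(L^*\log n)$ on skew-free inputs (Section 4).
- We prove that every separable algorithm has load $\tilde\Omega(L^*)$ on matching databases, if $n$ is at least twice the largest cardinality (Section 5). The bound allows arbitrary encodings, including coding inside the network. For dense inputs with each relation at one node, it holds without separability and for any number of rounds.
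- We extend the algorithm and the separable lower bound to worst-case inputs with skew, when heavy-hitter statistics are known (Section 6).
- When all data starts at one storage node and the cardinalities are equal, we give a closed formula in terms of cuts. For unequal cardinalities, the corresponding cut bound can be too small by a factor $\tilde\Omega(p^{1/24})$ (Section 7).
- On directed networks, we show that the optimal load is quasi-NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$, even for the cartesian product (Section 8).

**Technical Ideas.** Following [11], we make each machine responsible for boxes in the space of possible answers. Räcke's decomposition [20] replaces the network by a hierarchy of clusters. The difficulty lies in the hierarchy itself. The boxes of the machines in a rack should lie inside a few larger boxes, so that the machines share the tuples that cross the uplink.

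The packing in [11] requires every side of the best box to grow with the bandwidth. For general cardinalities this fails, and the best box for a machine may not fit inside the best box for its rack. We therefore choose all shapes together, by a flow whose vertices are pairs of a cluster and a shape.

Two theorems show that this flow is the right object. The *Packing Theorem* turns a flow into nested boxes that cover the space. The *Nesting Theorem* extracts a flow from an arbitrary assignment of answers to machines. Both lose only a polynomial in the depth of the hierarchy and in $\log N$. This matters because the depth is logarithmic, so even a constant loss per level would be polynomial in $N$.

## 2 Related Work

**MPC Algorithms.** Beame, Koutris and Suciu [3] characterized the one-round load on matching databases, and we use their notion of known tuples. The same authors handled worst-case inputs through residual queries [17], a reduction that we adapt in Section 6. Multi-round algorithms can have lower load; see [10] for recent progress. These works assume identical machines and no shared links.

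**Topology-aware Algorithms.** For their particular tasks on trees, the results of [14, 15] are in some respects sharper than ours. For example, [15] loses only a constant factor for the product of two equally large relations, and its lower bound for set intersection allows many rounds. Our rule for deciding which data stays in place is related to the classification of tree edges in [15]. The linear cost model of [11] is a star with the input at its center.

Langberg et al. [18] study Boolean and aggregate queries on arbitrary graphs. There, one node must learn the answer, and the lower bounds use a worst-case placement. Optimality on every individual network is called universal optimality in distributed computing [12].

**Boxes and Projections.** Bollobás and Thomason [6] showed that every body can be replaced by a box with the same volume and no larger projections. Dinh and Demmel [8] showed that rectangular tiles are optimal for projective loop nests. The Nesting Theorem is an approximate statement of this kind for a whole hierarchy of sets. Its proof is a pointwise form of the chain rule argument for Shearer's inequality. The Packing Theorem combines the random choice of parents used for confluent flows [7] with the second moment method for percolation on trees [19].

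## 3 Background

**Conjunctive Queries.** We fix a full query $q$ with variables $x_1,\dots,x_k$ and atoms $S_1,\dots,S_l$. There are no self-joins, and atom $S_j$ has $r_j\ge1$ distinct variables. We write $i\in S_j$ if $x_i$ occurs in $S_j$. Values come from $[n]$, where $n\ge2$. For $\mathbf a\in[n]^k$, its projection on $S_j$ is $\mathbf a_j$. Constants may depend on $q$.

A *fractional edge packing* is a vector $\mathbf u\ge0$ with $\sum_{j:i\in S_j}u_j\le1$ for all $i$. A *fractional vertex cover* is a vector $\mathbf y\ge0$ with $\sum_{i\in S_j}y_i\ge1$ for all $j$. The largest packing and the smallest cover have the same total weight $\tau^*\ge1$.

**Computation Model.** The network is a connected graph $G=(V,E)$ with $N\ge2$ nodes. Link $e$ has a positive integer bandwidth $w_e$ in each direction. For $U\subseteq V$, let $w(U)$ be the total bandwidth entering $U$. Among the nodes are $p\ge1$ *machines*, and only machines may output answers.

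A *placement* gives each node $c$ a number $m_{j,c}\ge0$ of *slots* for $S_j$, with $m_j=\sum_c m_{j,c}\ge1$. An instance stores each tuple in its own slot, and slots may be empty. The tuples of $S_j$ at one node form a *fragment*. All nodes know the network and the placement, and they share random coins.

In a *one-round algorithm*, nodes compute messages from their local data and multicast each message along a tree of $G$. As in [15], a message is charged once on each link that it uses. Routing headers are part of the message.

Our lower bounds cover more general *protocols*, in which all nodes may compute and exchange bit strings for any number of rounds. The *view* of a node consists of its fragments and the strings it receives. We use only one property of protocols: the views of the nodes in a set $U$ are determined by the coins, the fragments in $U$, and the strings on the links entering $U$.

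A protocol is *separable* if its communication consists of $l$ subprotocols, where the $j$-th reads only the fragments of $S_j$. A machine combines its $l$ views when it produces output. If no node stores two relations, every one-round algorithm is separable. Without such a condition, a storage node holding the whole input could evaluate the query itself.

A protocol *computes* $q$ on a class of instances if, on each of them, it never outputs a non-answer and it outputs all answers with probability at least $2/3$. Its *load* is the least $C\ge1$ such that no link $e$ ever carries more than $Cw_e$ bits in total in one direction. Thus we do not distinguish loads below $1$.

**Hierarchies.** A *hierarchy* is a rooted tree $T$ whose leaves are the nodes of $G$ and whose internal vertices have at least two children. We denote its root by $o$ and its depth by $D$. The *cluster* $V_v$ is the set of leaves below $v$, and $w_v=w(V_v)$ for $v\ne o$.

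The hierarchy has *quality* $\alpha$ if every pair of nodes has a distribution over connecting paths in $G$ with the following property. Take any multiset of pairs such that each cluster $V_v$ separates at most $Kw_v$ of them, and choose a random path for each pair. Then the expected number of paths through each link $e$ is at most $\alpha Kw_e$.

**Theorem 1** (Räcke [20]; constructive versions in [4, 13]). *Every network has a hierarchy of depth $O(\log N)$ and quality $(\log N)^{O(1)}$. The hierarchy and its path distributions can be computed in time polynomial in $N$ and the largest bandwidth.*

Unless stated otherwise, $T$ is such a hierarchy.

**Input Distributions.** A value $y$ is *heavy* for $x_i$ if, for some atom $S_j$ containing $x_i$, both of the following hold:

- at least two tuples of $S_j$ have $x_i=y$;
- some node $c$ stores more than $m_{j,c}/(2p)$ of these tuples.

An instance is *skew-free* if it has no heavy values.

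The lower bounds use two distributions. In both, all slots are filled and the relations are independent.

- In the *matching distribution*, $n\ge2\max_jm_j$, and $S_j$ is a uniformly random filling with no repeated value in any column. These instances are skew-free. Here we set $\theta=1/2$.
- In the *$\theta$-dense distribution*, $m_j=\theta n^{r_j}$ for a constant $\theta\in(0,1)$, and $S_j$ is a uniformly random filling with distinct tuples.

## 4 The Upper Bound

We first define $L^*$. The definition has two parts: one chooses the shapes of the boxes, and the other decides how far the input moves.

A *shape* is a vector $\lambda\in\{1,\frac12,\frac14,\dots\}^k$ whose volume $|\lambda|=\prod_i\lambda_i$ is at least $1/(2p)$. The number of shapes is $\sigma\le(2+\log_2p)^k$. We write $\lambda(S_j)=\prod_{i\in S_j}\lambda_i$, so that $|\lambda|\le\lambda(S_j)$.

**Definition 2** (Shape Network). Let $M$ be a set of machines, called *targets*. Let $b_{v,j}\in(0,\infty]$ be a *budget* for each $v\ne o$ and each atom $S_j$.

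- The *states* are the source $(o,\mathbf 1)$ and all pairs $(v,\lambda)$, where $v\ne o$ and $\lambda$ is a shape with $\lambda(S_j)\le b_{v,j}$ for all $j$.
- There is an arc from $(v,\lambda)$ to $(u,\lambda')$ if $u$ is a child of $v$ and $\lambda'\le\lambda$ in every coordinate.

A *unit flow* sends one unit from the source to the states of the targets, with at most $|\lambda|$ passing through each state $(v,\lambda)$.

Next, fix a *threshold* $H\ge1$. For each relation, we move its slots up the hierarchy as a bookkeeping device. Each leaf starts with its own slots. A vertex $v\ne o$ that has collected at most $Hw_v$ slots passes them all to its parent. Otherwise it keeps them all. The root keeps whatever it collects.

A nonempty set of slots kept by a vertex is a *pool*, and that vertex is its *anchor*. We also use the word pool for the tuples in these slots. Two properties are immediate.

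- **(P1)** A pool anchored at $z$ is stored inside $V_z$. If $z\ne o$, it has more than $Hw_z$ slots.
- **(P2)** For $v\ne o$, at most $Hw_v$ slots of $S_j$ inside $V_v$ belong to pools anchored strictly above $v$.

A *combination* consists of one pool $P_j$ of each relation, with anchors $z_1,\dots,z_l$. Its shape network at load $L$ has as targets the machines in $\bigcap_jV_{z_j}$. Its budgets are

$$
b_{v,j}=\begin{cases}Lw_v/|P_j|&\text{if $v$ is strictly below $z_j$,}\\ \infty&\text{otherwise,}\end{cases}
$$

where $|P_j|$ counts slots.

**Definition 3.** A number $L$ is *feasible* if, for some power of two $H\in[1,L]$, the shape network at load $L$ of every combination has a unit flow. We let $L^*=L^*(q)$ be the least feasible power of two.

Feasibility is monotone in $L$, and every power of two $L\ge\max_jm_j$ is feasible with $H=L$. There are at most $(2N)^l$ combinations, and each has at most $2N\sigma$ states. Given $T$, we can therefore compute $L^*$ in polynomial time with a maximum flow algorithm.

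**Example 4.** Consider two relations. Suppose that every machine anchors its own fragment of $S_1$, while $S_2$ is anchored at the root. Each combination then has a single target, and the resulting plan is a broadcast join. If instead the network is a star and both relations are anchored at the root, every machine is a target. The flow then asks for boxes of total volume one, as in [11].

**Theorem 5** (Skew-free Inputs). *For every network and placement, a separable one-round algorithm computes $q$ on all skew-free instances with load $\tilde O(L^*\log n)$. It outputs all answers with probability at least $1-1/N^2$.*

The rest of this section proves the theorem.

### 4.1 Packing Nested Boxes

A *cell* of shape $\lambda$ is a box of the regular grid that divides $[0,1)^k$ into boxes with sides $\lambda_1,\dots,\lambda_k$.

**Theorem 6** (Packing Theorem). *Suppose that a shape network has a unit flow. Then we can give each vertex $v$ of $T$ a set of $O(\sigma D\log N)$ cells such that:*

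1. *if $v$ has a cell of shape $\lambda$, then $(v,\lambda)$ is a state;*
2. *each cell of a vertex $v\ne o$ lies inside a cell of its parent;*
3. *the cells of the targets cover $[0,1)^k$.*

*Proof.* Write $f(s)$ for the flow through state $s$, $f(s',s)$ for the flow on an arc, and $|s|$ for the volume of the shape of $s$. Discard the states without flow.

Give the source the whole cube. Every other state $s$ makes two random choices, independently of all other states. It picks a predecessor $s'$ with probability $f(s',s)/f(s)$. It then picks uniformly one of the $|s'|/|s|$ relative positions that a cell of its shape can have inside a cell of the shape of $s'$. From the top down, these choices give each state one cell. Properties 1 and 2 hold.

Fix a point $\mathbf x$. We show that it is covered by a target with probability at least $1/(D+1)$. For a path $\pi=(s_0,\dots,s_r)$ from the source, let

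$$
\nu(\pi)=\prod_{t=1}^r\frac{f(s_{t-1},s_t)}{f(s_{t-1})}.
$$

This is the probability that a random walk following the flow begins with $\pi$.

Let $E_\pi$ be the event that every $s_t$ with $t\ge1$ picks $s_{t-1}$ and picks the position matching $\mathbf x$. By this we mean the relative position of the two cells, with the shapes of $s_t$ and $s_{t-1}$, that contain $\mathbf x$. On $E_\pi$, the cell of $s_r$ contains $\mathbf x$. Moreover,

$$
\Pr[E_\pi]=\prod_{t=1}^r\frac{f(s_{t-1},s_t)}{f(s_t)}\cdot\frac{|s_t|}{|s_{t-1}|}=\nu(\pi)\frac{|s_r|}{f(s_r)}\ge\nu(\pi). \tag{1}
$$

Define

$$
W=\sum_\pi\frac{\nu(\pi)}{\Pr[E_\pi]}\,\mathbb 1[E_\pi],
$$

where $\pi$ ranges over the paths with $\nu(\pi)>0$ that end at a target. Then $\mathbb E[W]=1$.

Consider two such paths $\pi,\pi'$ with longest common prefix $\eta$. If they meet again after $\eta$, then $E_\pi$ and $E_{\pi'}$ are disjoint, because a state picks only one predecessor. Otherwise, independence gives $\Pr[E_\pi\cap E_{\pi'}]=\Pr[E_\pi]\Pr[E_{\pi'}]/\Pr[E_\eta]$. The paths extending $\eta$ have total weight $\nu(\eta)$. By (1),

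$$
\mathbb E[W^2]\le\sum_\eta\frac{\nu(\eta)^2}{\Pr[E_\eta]}\le\sum_\eta\nu(\eta)\le D+1.
$$

The last step holds because the prefixes of any one length have total weight at most $1$. By Cauchy–Schwarz, $\Pr[W>0]\ge1/(D+1)$.

Every side of a shape is at least $1/(2p)$. All cells are therefore unions of boxes from one grid with at most $(2p)^k$ boxes. Repeat the construction independently $\lceil(D+1)(1+k\ln 2p)\rceil$ times. By a union bound, the whole grid is covered with probability at least $1-1/e$. Each repetition gives a vertex at most $\sigma$ cells. ∎

### 4.2 Bounding the Traffic

Let $L=L^*$, and let $H\le L$ be a threshold that witnesses its feasibility. Let $h_1,\dots,h_k:[n]\to[0,1)$ be independent, uniformly random functions. We write $\mathbf h$ for their coordinatewise application to a tuple.

**Algorithm 1.**

1. For every combination, fix cells as in Theorem 6. This step does not depend on the data.
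2. For every combination $(P_1,\dots,P_l)$, every $j$ and every tuple $t\in P_j$, make a target $c$ a *destination* of $t$ if $\mathbf h(t)$ lies in the projection on $S_j$ of a cell of $c$.
3. Multicast each tuple once, to all of its destinations.
4. Each machine outputs the join of the tuples that it has.

Any answer $\mathbf a$ is formed from the pools of some combination, and $\mathbf h(\mathbf a)$ lies in a cell of one of its targets. That machine receives every $\mathbf a_j$, so the algorithm is correct.

The analysis needs only the following consequence of being skew-free:

$$
\text{in each pool $P$, each value of each variable occurs in at most }\max\{1,|P|/(2p)\}\text{ tuples.} \tag{2}
$$

The *terminals* of a tuple are its destinations and the node that stores it. A tuple *crosses* $v$ if it has terminals both inside and outside $V_v$.

**Lemma 7.** *Assume (2). There is $K=O(L\sigma D^{l+1}\log^2N)$ such that, with probability at least $1-1/(2N^2)$, every $v\ne o$ is crossed by at most $Kw_v$ tuples.*

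*Proof.* We first bound the number of tuples in one cell. Fix a combination, a vertex $v$ strictly below $z_j$, and a cell of $v$ with shape $\lambda$. The expected number of tuples of $P_j$ hashed into its projection is at most $\lambda(S_j)|P_j|\le Lw_v$.

Since $\lambda(S_j)\ge1/(2p)$, condition (2) shows that each value of a variable occurs in at most $Lw_v$ tuples of $P_j$. Greedy coloring splits $P_j$ into $kLw_v$ classes in which no two tuples agree on any variable. Within a class, the hashes are independent. By Lemma 16 in Appendix A, the projection receives $O(Lw_v\log N)$ tuples. A union bound makes this hold for all $N^{O(1)}$ choices of combination, cell and atom, with the stated probability.

Now fix $v$ and $j$. All terminals of a tuple lie in the cluster of its anchor. A tuple that crosses $v$ therefore belongs to a pool anchored strictly above $v$. By (P2), at most $Hw_v$ such tuples are stored inside $V_v$. Each remaining tuple has a destination inside $V_v$, given to it by some combination. There are two cases.

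*All targets of the combination lie in $V_v$.* Its whole unit flow then passes through the states of $v$, so one of these has $|\lambda|\ge1/\sigma$. The budget of that state gives $|P_j|\le\sigma Lw_v$. At most $D$ pools of $S_j$ are anchored above $v$. This case thus accounts for at most $D\sigma Lw_v$ tuples, however many combinations use these pools.

*The combination also has a target outside $V_v$.* Then all $l$ of its anchors lie strictly above $v$, so there are at most $D^l$ such combinations. By property 2 of Theorem 6, the tuple is hashed into the projection of a cell of $v$. Each combination has $O(\sigma D\log N)$ such cells, and each receives $O(Lw_v\log N)$ tuples.

Adding these bounds over the $l$ atoms proves the lemma. ∎

### 4.3 Putting Everything Together

*Proof of Theorem 5.* Order the leaves of $T$ from left to right, so that every cluster is an interval. For each tuple, list its terminals in this order and connect consecutive ones by random paths from Theorem 1. The union of these paths is connected, and we multicast the tuple along a spanning tree of it.

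A cluster $V_v$ separates at most two consecutive pairs of terminals of a tuple. It separates none unless the tuple crosses $v$. Fix hash functions for which Lemma 7 holds. The expected number of tuples on link $e$ is then at most $2\alpha Kw_e$. Different tuples choose their paths independently. By Lemma 16, with probability at least $1-1/(2N^2)$, every link $e$ carries $O(\alpha Kw_e+\log N)$ tuples.

A message contains the tuple, its relation and its origin, which takes $O(\log n+\log N)$ bits. These and the shared coins determine the route. To enforce the load in every execution, a link drops the messages of a relation once they exceed the bound above. Dropping messages never creates a false answer. ∎

## 5 Lower Bounds

We now show that $L^*$ is also a lower bound. The following theorems hold for any hierarchy, whatever its quality. For the hierarchy of Theorem 1, both give $\tilde\Omega(L^*)$.

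**Theorem 8** (Sparse Inputs). *Fix any network and placement, and let $n\ge2\max_jm_j$. Every separable protocol that computes $q$ on the support of the matching distribution has load $\Omega(L^*/D^{O(1)})$.*

**Theorem 9** (Dense Inputs). *Suppose that each relation is stored at a single node and $m_j=\theta n^{r_j}$. Every protocol that computes $q$ on the support of the $\theta$-dense distribution has load $\Omega(L^*/(D\log N)^{O(1)})$. The protocol need not be separable and may use any number of rounds.*

In Theorem 9, a value occurs at most $n^{r_j-1}=m_j/(\theta n)$ times in a column. If $n\ge2p/\theta$, the instances are therefore skew-free. In that case Algorithm 1 is optimal among all protocols, up to a factor $\tilde O(\log n)$.

### 5.1 Bounding the Knowledge of a Cluster

Fix one of the two distributions, a protocol of load $C$, and its coins. Following [3], a node *knows* a tuple of $S_j$ if that tuple belongs to $S_j$ in every instance of the support that gives the node the same view. A machine that outputs $\mathbf a$ knows every $\mathbf a_j$, because it never outputs a non-answer.

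For $\emptyset\ne U\subsetneq V$, let $Y_{U,j}$ count the tuples of $S_j$ that are stored outside $U$ and known to some node of $U$.

**Lemma 10.** *For all $t\ge0$, we have $\Pr[Y_{U,j}\ge t]\le4^{Cw(U)}\theta^t$. For the matching distribution, $\mathbb E[Y_{U,j}]\le4Cw(U)$.*

*Proof.* Condition on the contents of all slots in $U$, and suppose that $u$ slots of $S_j$ lie outside $U$. Any fixed set of $t$ tuples is contained in these slots with probability at most $\theta^t$. Indeed, in the matching case their first column is a uniform $u$-subset of $n-m_j+u$ values, and $u/(n-m_j+u)\le m_j/n\le\theta$. In the dense case, apply the same argument to whole tuples, with $n^{r_j}$ in place of $n$.

Let $B=Cw(U)\ge1$. The strings entering $U$ take at most $4^B$ joint values. Each value determines the set counted by $Y_{U,j}$, and it can occur only if that set is contained in the outside slots. A value whose set has at least $t$ tuples thus has probability at most $\theta^t$. A union bound gives the first claim. For $\theta=1/2$, summing the tail gives $\mathbb E[Y_{U,j}]\le2B+2\le4B$. ∎

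### 5.2 Extracting Nested Shapes

The next theorem makes no assumption about the geometry of the sets of answers assigned to the machines.

**Theorem 11** (Nesting Theorem). *Let $X_1,\dots,X_k$ be independent random variables with finite ranges. Let $\varphi=\varphi(X_1,\dots,X_k)$ take values in $M\cup\{\bot\}$, with $\Pr[\varphi\ne\bot]\ge\gamma>0$. Suppose that, for all $v\ne o$ and all $j$, the event $\varphi\in V_v$ is contained in an event $A_{v,j}$ that depends only on $(X_i)_{i\in S_j}$ and has probability at most $b_{v,j}$. Then the shape network with targets $M$ and budgets $\Gamma b_{v,j}$ has a unit flow, where*

$$
\Gamma=t\,(2t^{k+1})^k,\qquad t=4(k+l)D^2/\gamma .
$$

*Proof.* Discard outcomes of probability zero. Let $F_v$ be the event $\varphi\in V_v$ for $v\ne o$, and let $F_o$ be the whole space. Define

$$
\mu_v=\Pr[F_v],\qquad \xi_{v,i}=\Pr[F_v\mid X_1,\dots,X_i],\qquad g_{v,i}=\xi_{v,i}/\xi_{v,i-1},
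$$

with $g_{v,i}=1$ when the denominator is zero. The function $g_{v,i}$ depends only on $X_1,\dots,X_i$. For any fixed $X_1,\dots,X_{i-1}$, its average over $X_i$ is $1$.

On $F_v$ all these quantities are positive, and we set $\rho_{v,i}=1/g_{v,i}$. The product telescopes, so $\prod_i\rho_{v,i}=\mu_v$. We think of $\rho_v$ as the sides of a box that depends on the outcome, and we write $\rho_v(S_j)=\prod_{i\in S_j}\rho_{v,i}$. At the root, $\rho_o=\mathbf 1$.

*Step 1: the projections are small on average.* For $v\ne o$,

$$
\mathbb E\big[\mathbb 1[F_v]\,\rho_v(S_j)\big]
=\mu_v\,\mathbb E\Big[\mathbb 1[F_v]\prod_{i\notin S_j}g_{v,i}\Big]
\le\mu_v\,\mathbb E\Big[\mathbb 1[A_{v,j}]\prod_{i\notin S_j}g_{v,i}\Big]
\le\mu_vb_{v,j}. \tag{3}
$$

For the last step, fix $(X_i)_{i\in S_j}$ and average over the other variables in decreasing order of index. When we reach $X_i$, the only remaining factor that depends on it is $g_{v,i}$, which averages to $1$. What is left is $\Pr[A_{v,j}]$.

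*Step 2: the sides shrink on average.* Let $v$ be a proper ancestor of $u$, so that $F_u\subseteq F_v$. Conditioning on $X_1,\dots,X_i$ replaces $\mathbb 1[F_u]$ by $\xi_{u,i}$. Hence

$$
\mathbb E\Big[\mathbb 1[F_u]\frac{\rho_{u,i}}{\rho_{v,i}}\Big]
=\mathbb E\big[\mathbb 1[\xi_{u,i}>0]\,\xi_{u,i-1}\,g_{v,i}\big]
\le\mathbb E[\xi_{u,i-1}]=\mu_u. \tag{4}
$$

*Step 3: removing exceptional outcomes.* Call an outcome *good* if $\varphi\ne\bot$ and the following hold along the path from $o$ to the machine $\varphi$:

- (a) $\mu_\varphi\ge\gamma/(4p)$;
- (b) $\rho_u(S_j)\le t\,b_{u,j}$ for every $u\ne o$ on the path and every $j$;
- (c) $\rho_{u,i}\le t\,\rho_{v,i}$ for every $u$ on the path, every proper ancestor $v$ of $u$, and every $i$.

Condition (a) removes probability at most $\gamma/4$. Vertices of the same depth have disjoint events $F_u$, so $\sum_{u\ne o}\mu_u\le D$. By (3), (4) and Markov's inequality, conditions (b) and (c) remove probability at most $(lD+kD^2)/t\le\gamma/4$. An outcome is therefore good with probability at least $\gamma/2$.

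*Step 4: turning a good outcome into a path of states.* Set $\lambda_o=\mathbf 1$. For every other $v$ on the path, let $\hat\rho_{v,i}$ be the maximum of $\rho_{u,i}$ over the vertices $u$ of the path at or below $v$. Round $t^k\hat\rho_{v,i}$ up to a power of two, cap the result at $1$, and call it $\lambda_{v,i}$. These vectors are non-increasing along the path. By (c),

$$
\min\{1,t^k\rho_{v,i}\}\le\lambda_{v,i}\le2t^{k+1}\rho_{v,i}.
$$

The upper bound and (b) give $\lambda_v(S_j)\le\Gamma b_{v,j}$.

Comparing with the root in (c) gives $\rho_{v,i}\le t$, so $\lambda_{v,i}\ge\rho_{v,i}/t$ for all $i$. If $\lambda_v\ne\mathbf 1$, some coordinate is not capped and is at least $t^k\rho_{v,i}$. In that case $|\lambda_v|\ge t\mu_v$. In all cases,

$$
|\lambda_v|\ge\min\{1,2\mu_v/\gamma\}. \tag{5}
$$

Since $\mu_v\ge\mu_\varphi$, condition (a) gives $|\lambda_v|\ge1/(2p)$. The pairs $(v,\lambda_v)$ thus form a path of states from the source to a target.

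*Step 5: the flow.* Each good outcome sends its probability, conditioned on being good, along its path. The total is one unit. The flow through all states of $v$ together is at most $\min\{1,2\mu_v/\gamma\}$. By (5), every capacity is respected. ∎

### 5.3 Proofs of the Lower Bounds

*Proof of Theorem 8.* Let the protocol have load $C$, and let $H$ be the least power of two with $H\ge24lC$. Fix any combination $(P_1,\dots,P_l)$ for this threshold. We plant an answer in its pools.

Choose $\mathbf a\in[n]^k$ uniformly. Independently for each $j$, choose $\omega_j$, which consists of a filling $S_j^0$ from the matching distribution and a uniform slot of $P_j$. In each column $i\in S_j$, apply the transposition of $[n]$ that exchanges the $i$-th coordinate of $\mathbf a$ with the value in the chosen slot. The result $S_j$ is a matching with $\mathbf a_j$ in that slot.

For a fixed slot, the map from $(S_j^0,\mathbf a_j)$ to $(S_j,\text{ old content of the slot})$ is an involution. Hence each $S_j$, taken alone, has the matching distribution and is independent of its chosen slot.

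The tuple $\mathbf a$ is always an answer. We can therefore fix the coins so that $\mathbf a$ is output with probability at least $2/3$ over this experiment.

Let $A_{U,j}$ be the event that some node of $U$ knows $\mathbf a_j$. The protocol is separable and the support is a product over the relations. So the tuples of $S_j$ known to a node depend on $S_j$ alone, and $A_{U,j}$ depends only on $\mathbf a_j$ and $\omega_j$. Its probability is the expected fraction of $P_j$ known in $U$. By Lemma 10,

$$
\Pr[A_{U,j}]\le\frac{(\text{number of slots of }P_j\text{ in }U)+4Cw(U)}{|P_j|}. \tag{6}
$$

If $z_j\ne o$, take $U=V\setminus V_{z_j}$. The network is symmetric, so $w(U)=w_{z_j}$. By (P1), we get $\Pr[A_{U,j}]\le4C/H\le1/(6l)$. A union bound shows that $\mathbf a$ is output by a target of the combination with probability at least $1/2$. Let $\varphi$ be the first target that outputs $\mathbf a$, or $\bot$ if there is none.

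If $v$ is strictly below $z_j$, then (6) and (P2) give

$$
\Pr[A_{V_v,j}]\le(H+4C)\,w_v/|P_j|\le2Hw_v/|P_j|.
$$

Let $X_i$ consist of the $i$-th coordinate of $\mathbf a$ and of all $\omega_j$ for which $x_i$ is the first variable of $S_j$. The $X_i$ are independent, they determine $\varphi$, and $A_{V_v,j}$ depends only on $(X_i)_{i\in S_j}$. Theorem 11 with $\gamma=1/2$ gives a unit flow at load $2\Gamma H$.

This holds for every combination, so $2\Gamma H$ is feasible. Thus $L^*\le4\Gamma H=O(D^{O(1)}C)$. ∎

*Proof of Theorem 9.* Here we work with a single instance. The expected fraction of $[n]^k$ that belongs to the answer is $\theta^l$. Fix coins for which the expected fraction that is output is at least $2\theta^l/3$.

Consider the at most $4N$ sets $U$ of the form $V_v$ or $V\setminus V_v$ with $v\ne o$. By Lemma 10, for a large enough constant $\beta$, the bound

$$
Y_{U,j}\le\beta Cw(U)\log_2 N
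$$

holds for all these sets and all $j$, except with probability $\theta^l/3$. Hence some instance satisfies all these bounds and has at least a $\theta^l/3$ fraction of $[n]^k$ output. Fix this instance.

Let $H$ be the least power of two with $H\ge6l\beta C\theta^{-l}\log_2 N$. The slots of a relation start at one node and move together, so there is one combination, with $|P_j|=m_j\le n^{r_j}$. Let $\mathbf a=(X_1,\dots,X_k)$ be uniform in $[n]^k$, and define $A_{U,j}$ and $\varphi$ as before.

If $z_j\ne o$, (P1) gives $\Pr[A_{V\setminus V_{z_j},j}]\le\theta^l/(6l)$. Hence $\Pr[\varphi\ne\bot]\ge\theta^l/6$. If $v$ is strictly below $z_j$, (P2) gives $\Pr[A_{V_v,j}]\le2Hw_v/m_j$. Theorem 11 with $\gamma=\theta^l/6$ yields $L^*\le4\Gamma H$. ∎

## 6 Inputs with Skew

We now allow arbitrary instances that fit the placement. All nodes are given the *heavy-hitter statistics*: the heavy values of each variable, and the input tuples that consist entirely of heavy values. A variable has at most $2plN$ heavy values. The statistics thus have $N^{O(1)}$ entries, regardless of the cardinalities. In a separable protocol, every subprotocol may read them.

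For a proper subset $X$ of the variables, the *residual query* $q_X$ is obtained by deleting the variables of $X$ and then the atoms that become empty [17]. The remaining atoms keep their placement. Define

$$
L^{\mathrm{skew}}=\max_XL^*(q_X).
$$

**Theorem 12.** *Fix any network and placement, and suppose that the heavy-hitter statistics are given. A separable one-round algorithm computes $q$ on all instances with load $\tilde O(L^{\mathrm{skew}}\log n)$. If $n\ge2\max_jm_j$, every separable protocol that computes $q$ on all instances has load $\tilde\Omega(L^{\mathrm{skew}})$.*

*Proof.* For each $X$, run Algorithm 1 for $q_X$ on the tuples that have no heavy value outside $X$. Hash only the variables outside $X$, but send whole tuples. These tuples satisfy (2) on the hashed variables. The analysis in Section 4 uses nothing else about them; in particular, their projections need not be distinct. Increasing the constants makes all of the fewer than $2^k$ runs succeed together with probability at least $2/3$.

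Consider an answer $\mathbf a$, and let $X$ be the set of variables on which it is heavy. The tuples $\mathbf a_j$ of atoms inside $X$ are in the statistics. The other tuples, if any, reach a common machine in the run for $X$. So $\mathbf a$ is output.

For the lower bound, fix $X$ and take an instance of $q_X$ from the support of the matching distribution. Extend its tuples by giving the value $1$ to every variable of $X$. For each deleted atom, put the single tuple $(1,\dots,1)$ in a fixed slot. The answers of the two queries are then in bijection.

No value of a variable outside $X$ is heavy, and whether $1$ is heavy for a variable of $X$ depends only on the placement. The statistics are therefore the same for all these instances. A separable protocol for $q$ thus gives one for $q_X$ with no larger load, and Theorem 8 applies. ∎

## 7 Cut Bounds

In this section, all data is stored at one node $c_0$ that is not a machine. This is the disaggregated storage setting that motivates [11].

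A *cut family* $\mathcal U$ is a collection of disjoint nonempty subsets of $V\setminus\{c_0\}$ that together contain all machines. Treating each $U\in\mathcal U$ as one machine of weight $w(U)$ in the lower bound of [11] gives the condition

$$
\sum_{U\in\mathcal U}\ \min_{\mathbf u}\ \prod_j\Big(\frac{L\,w(U)}{m_j}\Big)^{u_j}\ge1, \tag{7}
$$

where $\mathbf u$ ranges over the fractional edge packings. Let $L^{\mathrm{cut}}$ be the least $L\ge1$ that satisfies (7) for every cut family. Throughout, we assume $n\ge2\max_jm_j$.

### 7.1 Equal Cardinalities

If every $m_j$ equals $m$, the term of $U$ in (7) is $\min\{1,(Lw(U)/m)^{\tau^*}\}$. Hence

$$
L^{\mathrm{cut}}=\max\Bigg\{1,\ \max_{\mathcal U}\frac{m}{\big(\sum_{U\in\mathcal U}w(U)^{\tau^*}\big)^{1/\tau^*}}\Bigg\}. \tag{8}
$$

This extends the formula $m/\lVert\mathbf w\rVert_{\tau^*}$ of [11] from stars to all symmetric networks.

**Theorem 13.** *Suppose that all data is at $c_0$ and all cardinalities equal $m$. On skew-free inputs, one round suffices for load $\tilde O(L^{\mathrm{cut}}\log n)$, and every separable protocol has load $\Omega(L^{\mathrm{cut}})$. For arbitrary inputs with heavy-hitter statistics, the same holds with $\tau^*$ in (8) replaced by $\psi^*=\max_X\tau^*(q_X)$.*

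*Proof.* For the lower bound, run the experiment from the proof of Theorem 8 with $P_j$ equal to the set of all slots of $S_j$. For $U$ in a cut family, (6) gives $\Pr[A_{U,j}]\le4Cw(U)/m$. By Finner's inequality (Appendix A), a machine of $U$ outputs $\mathbf a$ with probability at most $(4Cw(U)/m)^{\tau^*}$. These probabilities sum to at least $2/3$, so $6C\ge L^{\mathrm{cut}}$.

For the upper bound, re-root $T$ at the parent of $c_0$ and suppress any vertex with one child. This preserves the cuts and the quality, and it at most doubles the depth. Let $L=L^{\mathrm{cut}}$. The family $\{V\setminus\{c_0\}\}$ shows that $m\le Lw_{c_0}$. For the power of two $H\in[L,2L)$, every relation is therefore anchored at the root.

Give each vertex $v\ne o$ the capacity $(Lw_v/m)^{\tau^*}$. The clusters of a minimal vertex cut between the root and the machines form a cut family. By (8) and the max-flow min-cut theorem, $T$ carries one unit of flow to the machines.

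Delete the flow to machines that receive less than $1/(2p)$, and rescale to one unit. Every vertex $v\ne o$ that still carries flow satisfies

$$
1/(2p)\le f(v)\le2(Lw_v/m)^{\tau^*}.
$$

Let $\mathbf y$ be a minimum fractional vertex cover, and let $\lambda_{v,i}$ be $f(v)^{y_i/\tau^*}$ rounded up to a power of two. These shapes are non-increasing down the tree, and $|\lambda_v|\ge f(v)$. Also,

$$
\lambda_v(S_j)\le2^kf(v)^{1/\tau^*}\le2^{k+1}Lw_v/m.
$$

So $2^{k+1}L$ is feasible, and Theorem 5 applies.

For arbitrary inputs, apply both bounds to every $q_X$, as in the proof of Theorem 12. The right side of (8) is non-decreasing in the exponent, so its maximum over $X$ is attained at $\psi^*$. ∎

### 7.2 Different Cardinalities

Consider the acyclic query

$$
q_0\ \text{:-}\ S_1(x,y_1,y_2),\ S_2(x,y_3,y_4),\ S_3(y_1),\ S_4(y_2),\ S_5(y_3),\ S_6(y_4).
$$

Let $m\ge1$ and $d\ge2$ be integers. The ternary relations have $md^2$ tuples each, and the unary relations have $md$ each. The node $c_0$ is joined to $d$ routers by links of bandwidth $d$. Each router is joined to its own $d^3$ machines by links of bandwidth $1$, so $p=d^4$. We call a router together with its machines a *rack*.

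At load $m$, the best box for a rack splits only $x$, while the best box for a machine splits only the $y_i$. The second box does not fit in the first.

**Theorem 14.** *For this query, network and placement, $L^{\mathrm{cut}}\le m$. However, every separable protocol that computes $q_0$ on matching databases has load $\tilde\Omega(mp^{1/24})$.*

*Proof.* Suppose that a box has sides at most $1$ and projections of volume at most $b_j$. Then its volume is at most $\prod_jb_j^{u_j}$ for every fractional edge packing $\mathbf u$. We can therefore bound each term of (7) from below by exhibiting a box.

Let $L=m$ and $W=w(U)\ge1$. The allowed projections are $W/d^2$ for the ternary atoms and $W/d$ for the unary ones.

- If $W<d$, then $U$ contains no router, and so it contains at most $W$ machines. Take side $1/W$ on $x$ and side $W/d$ on each $y_i$. The volume is $W^3/d^4\ge W/d^4$.
- If $W\ge d$, take side $\min\{1,W/d^2\}$ on $x$ and side $1$ on each $y_i$. Each router in $U$ contributes $d$ to $W$, and each machine in $U$ whose router is outside $U$ contributes $1$. So $U$ contains at most $\min\{d^4,d^2W\}$ machines.

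In both cases, the volume is at least the fraction of all machines that lie in $U$. Hence (7) holds and $L^{\mathrm{cut}}\le m$.

For the lower bound, use the hierarchy of depth two in which the children of the root are $c_0$ and the racks. Write $L^*=\beta m$. A pool anchored at $c_0$ would leave no targets, so all pools are anchored at the root.

In a unit flow, the rack states of volume below $1/(3\sigma d)$ carry at most $1/3$ in total. So do the machine states of volume below $1/(3\sigma d^4)$. Hence there are a rack shape $\lambda$ and a machine shape $\lambda'\le\lambda$ with $|\lambda|\ge1/(3\sigma d)$ and $|\lambda'|\ge1/(3\sigma d^4)$.

The rack's budgets give $\lambda_x|\lambda|=\lambda(S_1)\lambda(S_2)\le(\beta/d)^2$, and so $\lambda_x\le3\sigma\beta^2/d$. The machine's budgets give $\lambda'_{y_i}\le\beta/d$. Therefore

$$
\frac1{3\sigma d^4}\le|\lambda'|\le\lambda_x\Big(\frac\beta d\Big)^4\le\frac{3\sigma\beta^6}{d^5}.
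$$

Thus $\beta\ge(d/(9\sigma^2))^{1/6}=\tilde\Omega(p^{1/24})$, and Theorem 8 completes the proof. ∎

## 8 Directed Networks

Finally, we allow links that carry data in one direction only. Under a standard assumption, no efficiently computable quantity can then play the role of $L^*$.

**Theorem 15.** *Let $\varepsilon>0$. Unless $\mathsf{NP}$ has quasi-polynomial-time algorithms, no polynomial-time algorithm approximates the optimal one-round load within a factor $2^{\log^{1-\varepsilon}N}$, given a directed network and a placement. This holds for the cartesian product $q(x,y)\ \text{:-}\ S_1(x),S_2(y)$ on acyclic networks with unit bandwidths.*

The proof is a reduction from Label Cover and appears in Appendix B.

## 9 Conclusion

Up to polylogarithmic factors, a flow of nested shapes determines the optimal load of separable algorithms for full self-join-free Conjunctive Queries on every symmetric network, and one round attains it. With a single storage node, the cut bound gives the same answer for equal cardinalities, but not in general.

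We have not optimized the polylogarithmic factors. It remains open to characterize the load of multi-round, non-separable algorithms on sparse inputs, and to find the classes of asymmetric networks for which the optimal load can be approximated efficiently.

## References

1. F. N. Afrati and J. D. Ullman. Optimizing joins in a map-reduce environment. *EDBT*, 2010.
2. S. Arora and C. Lund. Hardness of approximations. In *Approximation Algorithms for NP-hard Problems*. PWS, 1996.
3. P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. *J. ACM*, 64(6), 2017.
4. M. Bienkowski, M. Korzeniowski, and H. Räcke. A practical algorithm for constructing oblivious routing schemes. *SPAA*, 2003.
5. S. Blanas, P. Koutris, and A. Sidiropoulos. Topology-aware parallel data processing: Models, algorithms and systems at scale. *CIDR*, 2020.
6. B. Bollobás and A. Thomason. Projections of bodies and hereditary properties of hypergraphs. *Bull. London Math. Soc.*, 27, 1995.
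7. J. Chen, R. Rajaraman, and R. Sundaram. Meet and merge: Approximation algorithms for confluent flows. *STOC*, 2003.
8. G. Dinh and J. Demmel. Communication-optimal tilings for projective nested loops with arbitrary bounds. arXiv:2003.00119, 2020.
9. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20(4), 1992.
10. S. Frisk, A. Fan, and P. Koutris. K-Join: Combining vertex covers for parallel joins. arXiv:2603.10177, 2026.
11. S. Frisk and P. Koutris. Parallel query processing with heterogeneous machines. arXiv:2501.08896, 2025.
12. B. Haeupler, D. Wajc, and G. Zuzic. Universally-optimal distributed algorithms for known topologies. *STOC*, 2021.
13. C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. *SPAA*, 2003.
14. X. Hu and P. Koutris. Topology-aware parallel joins. *Proc. ACM Manag. Data*, 2(2), 2024.
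15. X. Hu, P. Koutris, and S. Blanas. Algorithms for a topology-aware massively parallel computation model. *PODS*, 2021.
16. S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3), 2004.
17. P. Koutris, P. Beame, and D. Suciu. Worst-case optimal algorithms for parallel query processing. *ICDT*, 2016.
18. M. Langberg, S. Li, S. V. Mani Jayaraman, and A. Rudra. Topology dependent bounds for FAQs. *PODS*, 2019.
19. R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 20(4), 1992.
20. H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.
21. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

## A Two Inequalities

**Finner's Inequality** [9]. Let $X_1,\dots,X_k$ be independent, and let the event $A_j$ depend only on $(X_i)_{i\in S_j}$. For every fractional edge packing $\mathbf u$,

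$$
\Pr\Big[\bigcap_jA_j\Big]\le\prod_j\Pr[A_j]^{u_j}.
$$

**A Chernoff Bound.** We use the following bound, whose proof follows Janson [16].

**Lemma 16.** *Let $Y=Y_1+\dots+Y_\chi$, where each $Y_i$ is a sum of independent indicator variables. Then $\Pr[Y\ge2\,\mathbb E[Y]+\chi t]\le e^{-t}$ for all $t\ge0$.*

*Proof.* We have $\mathbb E[e^{Y_i}]\le e^{(e-1)\mathbb E[Y_i]}$. Hölder's inequality gives

$$
\mathbb E[e^{Y/\chi}]\le\prod_i\mathbb E[e^{Y_i}]^{1/\chi}\le e^{2\mathbb E[Y]/\chi}.
$$

Now apply Markov's inequality. ∎

## B Hardness for Directed Networks

A *Label Cover* instance consists of a biregular bipartite graph with sides $A$ and $B$, a label set $\mathbb Z_Q$, and a nonempty set $\Pi_{uv}\subseteq\mathbb Z_Q^2$ of allowed pairs for each edge $uv$. A labeling satisfies an edge if it gives the endpoints an allowed pair.

We use the following result [2, 21]. Let $\varepsilon'>0$, and let $\delta=2^{-\log^{1-\varepsilon'}N_0}$, where $N_0$ is the instance size. Unless $\mathsf{NP}$ has quasi-polynomial-time algorithms, no polynomial-time algorithm distinguishes instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can.

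*Proof of Theorem 15.* We arrange $Q^2$ copies of the instance in a grid. All indices and labels below range over $\mathbb Z_Q$. A *channel* is a link between two new routers, and all links have bandwidth $1$.

- For each $u\in A$ and all $s,t$, a storage node $(u,s,t)$ has one slot of $S_1$. For each $v\in B$ and all $s,t$, a storage node $(v,s,t)$ has one slot of $S_2$.
- For each $u\in A$ and all $s,g$, there is a channel $[u,s,g]$. Its tail has incoming links from the nodes $(u,s,t)$ for all $t$.
- For each $v\in B$ and all $t,g$, there is a channel $[v,t,g]$. Its tail has incoming links from the nodes $(v,s,t)$ for all $s$.
- For each edge $uv$ and all $s,t$, we call the pair $(u,s,t),(v,s,t)$ *critical*. For each $(a,b)\in\Pi_{uv}$, this pair has a machine fed by the heads of $[u,s,a+t]$ and $[v,t,b+s]$.
- Every non-critical pair of an $S_1$-node and an $S_2$-node has its own machine, fed directly by these two nodes.

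Let $n=2\max\{m_1,m_2\}$. The network is acyclic, and its size $N$ is polynomial in $N_0$.

*Completeness.* Suppose that a labeling $\ell$ satisfies all edges. Node $(u,s,t)$ sends its tuple through $[u,s,\ell(u)+t]$, and node $(v,s,t)$ sends its tuple through $[v,t,\ell(v)+s]$. The head of each channel forwards to all machines that it feeds. Every storage node also sends its tuple to the machines that it feeds directly. Each pair of tuples then meets at a machine, and each link carries at most one tuple. The load is $O(\log N)$.

*Soundness.* Consider an algorithm of load $C$, with random coins and an input from the matching distribution. The *list* of $(u,s,t)$ is the set of labels $a$ for which the head of $[u,s,a+t]$ knows the tuple of this node. Define the list of $(v,s,t)$ in the same way, using the channels $[v,t,b+s]$.

The proof of Lemma 10 uses only the bandwidth entering $U$. It shows that the head of a channel knows at most $4C$ tuples in expectation. On each side, there are as many channels as storage nodes. The expected average list size on each side is therefore at most $4C$.

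A machine cannot know a tuple whose storage node has no path to it, since that tuple could be replaced by an unused value. So the answer formed by a critical pair can be output only by one of that pair's machines. Such a machine learns about $S_1$ only from the head of its first channel, and about $S_2$ only from the head of its second. If it knows the two tuples, then so do the respective heads. Hence, whenever all answers are output, the two lists of every critical pair contain an allowed pair of labels.

Choose $s$, $t$ and an edge $uv$ uniformly. By biregularity, each endpoint is uniform on its side. By Markov's inequality, each of the two lists is longer than $24C$ with probability at most $1/6$. With probability at least $1/3$, both lists thus have length at most $24C$ and contain an allowed pair.

Now give every vertex a random label from its list in copy $(s,t)$, or an arbitrary label if the list is empty. In expectation, this satisfies at least a $1/(3(24C)^2)$ fraction of the edges. If at most a $\delta$ fraction can be satisfied, then $C=\Omega(\delta^{-1/2})$.

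The optimal loads in the two cases differ by a factor $\Omega(\delta^{-1/2}/\log N)$. We may assume $\varepsilon<1$. For $\varepsilon'=\varepsilon/2$ and large instances, this factor exceeds $2^{\log^{1-\varepsilon}N}$. ∎
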